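\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\cS{\mathcal{S}}
\newcommand\cP{\mathcal{P}}
\newcommand\cY{\mathcal{Y}}
\newcommand\lmin{\underline{\ell}}
\newcommand\lmax{\overline{\ell}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Loss-Optimal Buffer Allocation Under Insensitive Load Balancing,
in Time Polynomial in the Numbers of Servers and Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dispatcher receives a Poisson stream of jobs and sends each job to one of $N$ servers with constant but unequal speeds, with a probability proportional to the free space in the server's buffer. This rule has the lowest loss probability among insensitive policies, provided that the $L$ available slots are divided optimally among the servers. Finding this division is a nonconcave integer program, whose local optima can be worse than the global one by a factor exponential in $N$. We give a deterministic algorithm that solves it exactly, for arbitrary rational speeds and arrival rate, in time polynomial in $N$, $L$, and the bit length of the rates. The algorithm rests on a min--max formula that identifies the logarithm of the optimal normalization constant with the value of a convex program. It also yields the kit of $L$ spares that maximizes the mean lifetime of a series system of exponential components. For the mean response time, we show that the optimal buffer of the fastest server can grow with the arrival rate in a four-server cluster, and that finding an optimal allocation is NP-hard when $L$ is written in binary.
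\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Load balancing, buffer allocation, product-form queueing model, insensitivity, supermodularity}

\section{Introduction} \label{sec:introduction}

A product-form stationary distribution often makes it easy to evaluate a given system. Designing a system is another matter, since the number of candidate designs grows exponentially with the number of resources. Insensitive load balancing illustrates this gap. Bonald, Jonckheere, and Prouti\`ere~\cite{BJP04} proved that, with a single job class, the insensitive policy with the lowest loss probability has a simple form: each server~$i$ is given $\ell_i$ slots, and an incoming job takes a free slot chosen uniformly at random. The speeds of the servers enter this policy only through the vector $\ell$. When the constraint bears on the total number $L$ of slots, the choice of $\ell$ is therefore the whole design problem.

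Van der Boor and Comte~\cite{BC21} asked which vector $\ell$ minimizes the loss probability. They showed that the answer is essentially proportional to the speeds when the arrival rate tends to zero and essentially uniform when it tends to infinity. For two servers, they proved that it moves monotonically from one limit to the other, and they discussed extensions to larger clusters. These results do not determine the optimal allocation at a given arrival rate. With $N$ servers, there are $\binom{L+N-1}{N-1}$ candidates, and $e^{\Theta(\sqrt{L})}$ of them remain when $N = L$ if we only keep those sorted by speed. To our knowledge, no exact method polynomial in both $N$ and $L$ was available. This paper provides one.

\paragraph*{Related work on insensitive load balancing}

The works \cite{BJP04,JM10} derive recursive formulas that evaluate a given policy, and~\cite{C19} gives an implementation based on tokens. Jonckheere and Prabhu~\cite{JP18} obtain asymptotics of the loss probability with many identical servers. They use an integral representation of the normalization constant, of the kind introduced for closed networks in~\cite{MM82}. We start from the same representation, but we use it in finite systems.

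\paragraph*{Additional related work on resource allocation}

When the objective is a product of log-concave factors, one per resource, identical units can be allocated greedily. This is the situation in the spare-parts problem with a fixed mission time~\cite{BP59}. Our objective is a mixture of such products, and mixing destroys this structure. A related problem, the allocation of servers in a closed network, was approached in~\cite{SY88} by a pruned search and a greedy heuristic.

Our proof uses the lattice arguments of Topkis~\cite{T78} and the sandwich theorem of Frank~\cite{F82}. The idea of replacing the value functions of a dynamic program with affine upper bounds, one stage at a time and without loss, comes from robust optimization~\cite{BIP10}, where it was linked to supermodularity by Iancu, Sharma, and Sviridenko~\cite{ISS13}. Convex formulations of supermodular compositions are also studied in~\cite{HT24}. In our problem, the logarithm of the objective is not supermodular (Remark~\ref{rem:supermodular}). The main new step is to embed it in a dynamic program that is supermodular and has the same optimal value.

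\paragraph*{Contributions}

Our main result is Theorem~\ref{theo:algorithm}. For any number of servers with constant rational speeds and any rational arrival rate, an allocation that minimizes the loss probability can be computed exactly in time polynomial in $N$, $L$, and the bit length of the rates. Lower and upper bounds on individual buffers are allowed. The running time is polynomial in $L$ itself, rather than in $\log L$. The proof combines an inequality for the Erlang loss formula with a min--max formula (Theorem~\ref{theo:minmax}) that holds for every mixture of products satisfying an overtaking condition. As consequences, we compute the loss-optimal insensitive policy under a shared admission limit, and the spare-parts kit of a given size that maximizes the mean lifetime of a series system of exponential components.

We then consider the mean response time. In the numerical experiments of~\cite{BC21}, the buffer of the fastest server that is optimal for this metric shrinks as the arrival rate grows. Theorem~\ref{theo:response} shows that this can fail with four servers. The same construction proves NP-hardness when $L$ is written in binary.

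\paragraph*{Organization of the paper}

Section~\ref{sec:model} describes the model and the problem, and Section~\ref{sec:gains} recasts the problem as a choice of slots. Section~\ref{sec:minmax} proves the min--max formula, from which Section~\ref{sec:algorithm} derives the algorithm. Section~\ref{sec:applications} gives two applications, Section~\ref{sec:response} deals with the mean response time, and Section~\ref{sec:ccl} concludes. Auxiliary results are proved in the appendix.

\section{Heterogeneous server cluster} \label{sec:model}

We write $\N = \{0,1,2,\ldots\}$, $z^+ = \max(z,0)$ for a real number $z$, and $|x| = x_1 + \ldots + x_N$ for $x \in \N^N$. Vectors are compared componentwise, and $e_i$ is the $i$-th unit vector.

\subsection{Queueing model}

The cluster has $N$ servers with speeds $\mu_1 \ge \ldots \ge \mu_N > 0$. Server~$i$ can hold $\ell_i \in \N$ jobs, including those in service. Jobs arrive as a Poisson process with rate $\lambda > 0$. If $x_i$ denotes the number of free slots at server~$i$, a new job goes to this server with probability $x_i/|x|$, and it is lost if $x = 0$. Job sizes are independent with unit mean. They are exponentially distributed, or they follow any common distribution if the servers apply processor-sharing. The stationary distribution is~\cite{BJP04,BC21}
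\begin{align} \label{eq:stationary}
	\pi(x) = \frac{|x|!}{G(\ell)} \prod_{i=1}^N \frac{(\mu_i/\lambda)^{x_i}}{x_i!},
	\quad x \le \ell,
	\qquad \text{where} \quad
	G(\ell) = \sum_{x \le \ell} |x|! \prod_{i=1}^N \frac{(\mu_i/\lambda)^{x_i}}{x_i!}.
\end{align}
The loss probability is $\beta(\ell) = \pi(0) = 1/G(\ell)$. By Little's law, the mean response time $\Delta(\ell)$ of accepted jobs is the mean number of jobs divided by $\lambda(1-\beta(\ell))$.

Let $E_k(x) = \sum_{j=0}^k x^j/j!$. Since $m!\,\lambda^{-m} = \lambda \int_0^\infty s^m e^{-\lambda s}\,ds$, we have
\begin{align} \label{eq:integral}
	G(\ell) = \lambda \int_0^\infty e^{-\lambda s} F_\ell(s)\,ds,
	\qquad \text{where} \quad
	F_\ell(s) = \prod_{i=1}^N E_{\ell_i}(\mu_i s).
\end{align}

\subsection{Problem statement}

We are given an integer $L \ge 1$ and two vectors $\lmin \le \lmax$ in $\{0,\ldots,L\}^N$ with $|\lmin| \le L \le |\lmax|$. An allocation $\ell \in \N^N$ is \emph{feasible} if $|\ell| = L$ and $\lmin \le \ell \le \lmax$. The setting of~\cite{BC21} is $\lmin_i = 0$ and $\lmax_i = L$ for each~$i$, and it is understood whenever no bounds are mentioned. Our question is the following.
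\begin{quote}
	Can a feasible allocation that minimizes the loss probability be found in time polynomial in the numbers of servers and slots?
\end{quote}
The obvious approach is to move slots between servers as long as this helps. It fails, even if each move may involve a small fixed fraction of all slots. The next proposition is proved in Appendix~\ref{app:local}.

\begin{proposition} \label{prop:local}
	Consider $n$ servers of speed $4$ and $n$ servers of speed $1$, with $L = 2n$ and $\lambda = 2.9\,n$. Let $\ell^0$ give one slot to each server. There is $c > 0$ such that, for all large enough $n$, moving between $1$ and $cn$ slots from $\ell^0$ strictly increases the loss probability, although $\beta(\ell^0) \ge e^{cn} \min_{|\ell| = L} \beta(\ell)$.
\end{proposition}

\section{Slot gains} \label{sec:gains}

Giving server~$i$ its $k$-th slot multiplies the integrand of~\eqref{eq:integral} by $g_k(\mu_i s)$, where
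\begin{align} \label{eq:gain}
	g_k(x) = \frac{E_k(x)}{E_{k-1}(x)} = \frac{R_k(1/x)}{R_k(1/x) - 1},
	\qquad
	R_k(z) = \sum_{j=0}^k \frac{k!}{(k-j)!}\, z^j.
\end{align}
Here $1/R_k(1/x)$ is the Erlang loss formula with $k$ circuits and load~$x$. Since $R_k(z)$ increases with both $k$ and~$z$, the \emph{gain} $g_k(x)$ increases with $x$ and decreases with~$k$. The only other property that we need is that a deeper slot never loses any of its lead once it has overtaken a shallower one. The proof is in Appendix~\ref{app:overtaking}.

\begin{proposition} \label{prop:overtaking}
	If $1 \le k < m$ and $\mu, \mu' > 0$, then $s \mapsto \big(\log g_m(\mu' s) - \log g_k(\mu s)\big)^+$ is nondecreasing on $(0,\infty)$.
\end{proposition}

We next replace the integral with a finite sum. Let $T = \lfloor L/2 \rfloor + 1$. Let $t_1 < \ldots < t_T$ be the roots of the Laguerre polynomial $P$ of degree $T$, normalized by $P(0) = 1$. These roots are positive. The Gauss--Laguerre formula~\cite{S75} states that $\int_0^\infty e^{-t} \varphi(t)\,dt = \sum_u \omega_u \varphi(t_u)$ for every polynomial $\varphi$ of degree at most $2T-1$, where $\omega_u = 1/(t_u P'(t_u)^2) > 0$. With $s_u = t_u/\lambda$, it follows that
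\begin{align*}
	G(\ell) = \sum_{u=1}^T \omega_u F_\ell(s_u) \quad \text{whenever } |\ell| = L.
\end{align*}

The slots that we are free to choose are the pairs $(i,k)$ with $\lmin_i < k \le \lmax_i$. There are $M \le NL$ of them, and we must choose $K = L - |\lmin|$. We assume that $0 < K < M$, as otherwise only one allocation is feasible. Number these slots from $1$ to $M$ by increasing $k$ and, for equal $k$, by increasing~$i$. If slot $a$ is the pair $(i,k)$, let $h_a(u) = \log g_k(\mu_i s_u)$. Also let $w_u = \omega_u F_{\lmin}(s_u)$. For each set $A$ of $K$ slots, define
\begin{align} \label{eq:phi}
	\Phi(A) = \sum_{u=1}^T w_u e^{H_u(A)},
	\qquad \text{where} \quad
	H_u(A) = \sum_{a \in A} h_a(u).
\end{align}

\begin{lemma} \label{lem:reduction}
	The maximum of $\Phi$ over the sets of $K$ slots equals the maximum of $G$ over the feasible allocations. Moreover,
	\begin{align} \label{eq:overtaking} \tag{O}
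		u \mapsto \big(h_b(u) - h_a(u)\big)^+ \text{ is nondecreasing on } \{1,\ldots,T\} \text{ whenever } a < b.
	\end{align}
\end{lemma}

\begin{proof}
	Suppose that $A$ contains $\ell_i - \lmin_i$ slots of server~$i$ for each~$i$. Then $\ell$ is feasible. Since $g_k$ decreases with $k$, we have $\Phi(A) \le G(\ell)$, with equality if $A$ consists of the first optional slots of each server. This proves the first claim. Now let $a = (i,k)$ precede $b = (j,m)$. If $k = m$, then $\mu_i \ge \mu_j$, so that the function in~\eqref{eq:overtaking} is zero. If $k < m$, Proposition~\ref{prop:overtaking} applies.
\end{proof}

\section{Min--max formula} \label{sec:minmax}

In this section, $\Phi$ is any function of the form~\eqref{eq:phi}, with positive weights $w_u$ and real numbers $h_a(u)$ that satisfy the overtaking condition~\eqref{eq:overtaking}.

Let $\cS$ be the family of $K$-element subsets of $\{1,\ldots,M\}$. We view $A \in \cS$ as an increasing sequence $a_1 < \ldots < a_K$ and write $A \preceq B$ if $a_p \le b_p$ for each~$p$. Equivalently,
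\begin{align} \label{eq:order}
	A \preceq B \iff \#\{a \in A: a \ge j\} \le \#\{b \in B: b \ge j\} \text{ for each } j.
\end{align}
The componentwise minimum $\wedge$ and maximum $\vee$ make $\cS$ a lattice, with least element $\bot = \{1,\ldots,K\}$ and greatest element $\top = \{M-K+1,\ldots,M\}$. A function $f$ on $\cS$ is \emph{supermodular} if $f(A \vee B) + f(A \wedge B) \ge f(A) + f(B)$ for all $A$ and $B$, and \emph{submodular} if $-f$ is supermodular.

Let $\cP = \{1,\ldots,K\} \times \{1,\ldots,M-K\}$ and $X(A) = \{(p,j) \in \cP: j \le a_p - p\}$. The map $X$ turns $\preceq$, $\wedge$, and $\vee$ into $\subseteq$, $\cap$, and $\cup$, and it satisfies $X(\bot) = \emptyset$ and $X(\top) = \cP$. We call a function \emph{additive} if it has the form
\begin{align*}
	y(A) = \alpha_0 + \sum_{(p,j) \in X(A)} \alpha_{p,j},
\end{align*}
and we call the coefficients $\alpha_{p,j}$ its \emph{slopes}. By telescoping, the additive functions are exactly the functions $A \mapsto \sum_p \varphi_p(a_p)$. They are both supermodular and submodular. We let $\cY$ denote the set of additive functions with nonnegative slopes, all of which are nondecreasing.

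With $H_0 = 0$, define for $u \in \{1,\ldots,T\}$
\begin{align*}
	D_u = H_u - H_{u-1},
	\qquad
	\sigma_u(z) = \log(w_u + e^z),
	\qquad
	\sigma_u(-\infty) = \log w_u.
\end{align*}
The function $D_u$ is additive. The function $\sigma_u$ is increasing and convex, with $0 < \sigma_u' < 1$. A \emph{certificate} is a sequence $(y_1,\ldots,y_T) \in \cY^T$ such that, with the convention $y_{T+1} = -\infty$,
\begin{align} \label{eq:certificate}
	y_u(A) \ge D_u(A) + \sigma_u(y_{u+1}(A)),
	\quad A \in \cS, \quad u \in \{1,\ldots,T\}.
\end{align}
A certificate has $T(K(M-K)+1)$ coefficients, and the constraints~\eqref{eq:certificate} are convex in these coefficients.

\begin{theorem} \label{theo:minmax}
	Under condition~\eqref{eq:overtaking},
	\begin{align*}
		\max_{A \in \cS} \log \Phi(A) = \min \big\{ y_1(\top): (y_1,\ldots,y_T) \text{ is a certificate} \big\}.
	\end{align*}
\end{theorem}

The proof uses three facts about lattices. The first two are classical~\cite{T78}, and the third is a monotone version of the sandwich theorem~\cite{F82}. Appendix~\ref{app:lattice} gives the details.

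\begin{lemma} \label{lem:lattice}
	The following hold for real functions on $\cS$.
	\begin{enumerate}
		\item[(a)] If $f$ is supermodular, then $A \mapsto \max_{S \preceq A} f(S)$ is nondecreasing and supermodular. If $f$ is submodular, then $A \mapsto \min_{S \succeq A} f(S)$ is nondecreasing and submodular.
		\item[(b)] Let $f$ be nondecreasing, and let $\sigma$ be nondecreasing on $[\min f, \infty)$. If $f$ is supermodular and $\sigma$ is convex, then $\sigma \circ f$ is supermodular. If $f$ is submodular and $\sigma$ is concave, then $\sigma \circ f$ is submodular.
		\item[(c)] If $f \le q$ are nondecreasing, $f$ is supermodular, and $q$ is submodular, then there is $y \in \cY$ such that $f \le y \le q$.
	\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{theo:minmax}]
	For any certificate, backward induction on $u$ gives
	\begin{align*}
		y_u(A) \ge \log \sum_{v=u}^T w_v e^{H_v(A) - H_{u-1}(A)}.
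	\end{align*}
	Hence $y_1(\top) \ge y_1(A) \ge \log \Phi(A)$ for each $A$. It remains to build a certificate whose value is at most $\max \log \Phi$.

	To this end, we relax the problem by allowing the chosen set to move down the lattice as $u$ increases. The value functions of the relaxed problem are $f_{T+1} = -\infty$ and
	\begin{align} \label{eq:relaxed}
		f_u(A) = \max_{S \preceq A} \big[ D_u(S) + \sigma_u(f_{u+1}(S)) \big],
		\quad u = T, T-1, \ldots, 1.
	\end{align}
	By backward induction and Lemma~\ref{lem:lattice}(a) and~(b), the functions $f_1, \ldots, f_T$ are finite, nondecreasing, and supermodular.

	\paragraph*{Step 1 (the relaxation gains nothing)}

	We show that $f_1(\top) \le \max \log \Phi$. Following the maximizers in~\eqref{eq:relaxed}, we obtain sets $S_1 \succeq \ldots \succeq S_T$ such that
	\begin{align*}
		f_1(\top) = \log \sum_{u=1}^T w_u e^{V_u},
		\qquad \text{where} \quad
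		V_u = \sum_{v=1}^u D_v(S_v).
	\end{align*}
	We construct sets $A_1, \ldots, A_T \in \cS$ such that
	\begin{align} \label{eq:invariant}
		A_u \succeq S_u
		\qquad \text{and} \qquad
		H_v(A_u) \ge V_v \text{ for each } v \in \{1,\ldots,u\}.
	\end{align}
	The case $u = T$ then gives $\log \Phi(A_T) \ge f_1(\top)$.

	Take $A_1 = S_1$. Suppose that $A_u$ satisfies~\eqref{eq:invariant} for some $u < T$, so that $A_u \succeq S_{u+1}$. Write $A_u \setminus S_{u+1} = \{b_1 < \ldots < b_r\}$ and $S_{u+1} \setminus A_u = \{c_1 < \ldots < c_r\}$. The inequalities in~\eqref{eq:order} are unchanged when common elements are deleted, so $c_j < b_j$ for each~$j$. Define $A_{u+1}$ by replacing $b_j$ with $c_j$ in $A_u$ for each $j$ such that $h_{b_j}(u) \le h_{c_j}(u)$.

	If $b_j$ is replaced, then~\eqref{eq:overtaking} gives $h_{b_j}(v) \le h_{c_j}(v)$ for each $v \le u$. Therefore,
	\begin{align*}
		H_v(A_{u+1}) \ge H_v(A_u) \ge V_v, \quad v \in \{1,\ldots,u\}.
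	\end{align*}
	If $b_j$ is kept, then $h_{b_j}(u) > h_{c_j}(u)$, and~\eqref{eq:overtaking} gives
	\begin{align*}
		h_{b_j}(u+1) - h_{b_j}(u) \ge h_{c_j}(u+1) - h_{c_j}(u).
	\end{align*}
	The set $A_{u+1}$ is also obtained from $S_{u+1}$ by replacing $c_j$ with $b_j$ whenever $b_j$ is kept. Hence $A_{u+1} \succeq S_{u+1}$ and $D_{u+1}(A_{u+1}) \ge D_{u+1}(S_{u+1})$. Adding the last inequality to $H_u(A_{u+1}) \ge V_u$ yields $H_{u+1}(A_{u+1}) \ge V_{u+1}$, which completes the induction.

	\paragraph*{Step 2 (additive upper bounds lose nothing)}

	We construct a certificate such that $y_u \ge f_u$ for each~$u$. Let $y_1$ be the constant function equal to $f_1(\top)$. Suppose that $y_u \in \cY$ satisfies $y_u \ge f_u$ for some $u < T$, and let
	\begin{align*}
		r(A) = \min_{S \succeq A} \big[ y_u(S) - D_u(S) \big].
	\end{align*}
	By Lemma~\ref{lem:lattice}(a), $r$ is nondecreasing and submodular. For each $S \succeq A$, \eqref{eq:relaxed} gives
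	\begin{align*}
		y_u(S) - D_u(S) \ge f_u(S) - D_u(S) \ge \sigma_u(f_{u+1}(S)) \ge \sigma_u(f_{u+1}(A)),
	\end{align*}
	so that $r \ge \sigma_u \circ f_{u+1} > \log w_u$. The inverse function $\sigma_u^{-1}$ is increasing and concave on $(\log w_u, \infty)$. By Lemma~\ref{lem:lattice}(b), $q = \sigma_u^{-1} \circ r$ is therefore nondecreasing and submodular, and it satisfies $q \ge f_{u+1}$. Lemma~\ref{lem:lattice}(c) provides $y_{u+1} \in \cY$ with $f_{u+1} \le y_{u+1} \le q$. Then $\sigma_u \circ y_{u+1} \le r \le y_u - D_u$, which is~\eqref{eq:certificate} at index~$u$.

	At index $T$, \eqref{eq:certificate} follows from $y_T \ge f_T \ge D_T + \log w_T$. We have thus built a certificate with value $f_1(\top)$, and Step~1 concludes the proof.
\end{proof}

\begin{remark} \label{rem:supermodular}
	The relaxation is needed because $\log \Phi$ itself need not be supermodular, even in a cluster. Take $N = 3$, $L = 2$, $\mu_1 > \mu_2$, and $\mu_3$ close to zero. Then $h_2 - h_1$ is strictly decreasing in $u$ and $h_4 - h_3$ is strictly increasing. Chebyshev's sum inequality gives $\Phi(\{1,3\})\Phi(\{2,4\}) < \Phi(\{1,4\})\Phi(\{2,3\})$.
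\end{remark}

\section{Exact algorithm} \label{sec:algorithm}

We can now answer the question of Section~\ref{sec:model}.

\begin{theorem} \label{theo:algorithm}
	There is a deterministic algorithm that, given positive rational numbers $\lambda, \mu_1, \ldots, \mu_N$, an integer $L$, and bounds $\lmin$ and $\lmax$, returns a feasible allocation with minimum loss probability. Its running time is polynomial in $N$, $L$, and the total bit length of $\lambda, \mu_1, \ldots, \mu_N$.
\end{theorem}

The convex program of Theorem~\ref{theo:minmax} has exponentially many constraints. The following proposition finds the most violated one, and it is the reason for requiring nonnegative slopes.

\begin{proposition} \label{prop:separation}
	Let $b$ be additive and $y \in \cY$, both with rational coefficients. One can compute in polynomial time a list of $O(KM)$ sets that contains, for each $u$, a maximizer of $b + \sigma_u \circ y$ over~$\cS$.
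\end{proposition}

\begin{proof}
	For $\theta \in [0,1]$, let $b_\theta = b + \theta y$. When $\theta$ is rational, this additive function can be maximized in polynomial time by dynamic programming over the pairs $(p, a_p)$. The function $\theta \mapsto \max b_\theta$ is convex and piecewise affine. If $A$ maximizes $b_\theta$ and $A'$ maximizes $b_{\theta'}$ with $\theta < \theta'$, then, since $y$ is nondecreasing,
	\begin{align*}
		b_{\theta'}(A \vee A') - b_{\theta'}(A')
		= b_{\theta'}(A) - b_{\theta'}(A \wedge A')
		\ge b_\theta(A) - b_\theta(A \wedge A') \ge 0.
	\end{align*}
	Thus $A \vee A'$ also maximizes $b_{\theta'}$. We can therefore choose maximizers in the interiors of the successive affine pieces so that they form a strictly increasing chain. It follows that there are at most $K(M-K)+1$ pieces.

	We find these pieces by the method of Eisner and Severance~\cite{ES76}. Compute a maximizer at each end of the interval. If their lines $\theta \mapsto b_\theta(A)$ differ, compute a maximizer at the point where they meet, and recurse on both subintervals if it is strictly better there. A strict improvement occurs at most once at each breakpoint and at most once inside each piece. After $O(KM)$ maximizations, all at rational points of polynomial size, we have a list that contains a maximizer of $b_\theta$ for every $\theta \in [0,1]$.

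	Now let $A^*$ maximize $b + \sigma_u \circ y$, let $\theta = \sigma_u'(y(A^*))$, and let $A$ be a maximizer of $b_\theta$ in the list. By convexity of $\sigma_u$,
	\begin{align*}
		b(A) + \sigma_u(y(A))
		\ge b(A) + \sigma_u(y(A^*)) + \theta \big(y(A) - y(A^*)\big)
		\ge b(A^*) + \sigma_u(y(A^*)).
	\end{align*}
	Hence $A$ is also a maximizer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:algorithm}]
	Let $\mathrm{OPT}$ be the maximum of $\log G$ over the feasible allocations. We first approximate $\mathrm{OPT}$ within any $\delta > 0$ in polynomial time, where polynomial now also refers to $\log(1/\delta)$. We then recover an exact optimizer.

	\paragraph*{Step 1 (numerical data)}

	The polynomial $T!\,P$ has integer coefficients of polynomial bit length. Hence $t_u$ and $\omega_u$ are positive algebraic numbers whose degrees and logarithmic heights are polynomially bounded, and they can be approximated in polynomial time by root isolation. Consequently, $h_a(u)$ and $\log w_u$ are polynomially bounded in absolute value, and they can be approximated within $\delta$ in polynomial time. Fix a polynomially bounded integer $C \ge 1$ that exceeds $\log T$, every $|\log w_u|$, and every $K|h_a(u)|$.

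	\paragraph*{Step 2 (a convex function on a box)}

	For $y = (y_1,\ldots,y_T) \in \cY^T$, let
	\begin{align*}
		\Psi(y) = y_1(\top) + \sum_{u=1}^T \nu_u(y)^+,
		\qquad
		\nu_u(y) = \max_{A \in \cS} \big[ D_u(A) - y_u(A) + \sigma_u(y_{u+1}(A)) \big].
	\end{align*}
	As a function of the coefficients of $y$, $\Psi$ is convex and $2$-Lipschitz for the sum norm. Since $\sigma_u(z + c) \le \sigma_u(z) + c$ for $c \ge 0$, the functions $y_u + \sum_{v \ge u} \nu_v(y)^+$ form a certificate with value $\Psi(y)$. By Lemma~\ref{lem:reduction} and Theorem~\ref{theo:minmax}, we obtain $\Psi \ge \mathrm{OPT}$, with equality at an optimal certificate.

	An optimal certificate satisfies $y_1 \le \mathrm{OPT} \le 3C$. Moreover, \eqref{eq:certificate} implies $y_{u+1} \le y_u - D_u$ and $y_u \ge D_u + \log w_u$. Therefore,
	\begin{align*}
		-3C \le y_u \le y_1 - H_{u-1} \le 4C.
	\end{align*}
	The constant term of $y_u$ is $y_u(\bot)$, and its slopes add up to $y_u(\top) - y_u(\bot)$. Hence $\mathrm{OPT}$ is the minimum of $\Psi$ over the box in which constant terms lie in $[-3C, 4C]$ and slopes lie in $[0, 7C]$.

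	\paragraph*{Step 3 (minimization)}

	At a rational point $y$, the value $\Psi(y)$ can be approximated in polynomial time. Indeed, replacing $D_u$ with a rational additive function at uniform distance at most $\delta$ changes $\nu_u(y)$ by at most $\delta$. We then apply Proposition~\ref{prop:separation} to $D_u - y_u$ and $y_{u+1}$, and we evaluate each set in the list within $\delta$. For $u = T$, a single additive maximization is enough. To define $\Psi$ outside the box, we replace the slopes of $y_{u+1}$ with their positive parts inside $\sigma_u$. This preserves convexity, the Lipschitz bound, and the evaluation procedure.

	We now use the following consequence of the ellipsoid method~\cite[Theorem~4.3.13]{GLS88}. If a Lipschitz convex function on $\R^d$ is given by an oracle that approximates its values, then its minimum over a rational box can be approximated within $\delta$ in oracle time polynomial in $d$, $\log(1/\delta)$, and the bit lengths of the box and of the Lipschitz constant. This gives the desired approximation of $\mathrm{OPT}$.

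	\paragraph*{Step 4 (exact recovery)}

	Let $Q$ be the product of the denominators of the ratios $\mu_i/\lambda$, let $\rho = \sum_i \mu_i/\lambda$, and let $B = Q^L (1+\rho)^L$. By~\eqref{eq:stationary}, we have $G(\ell) \le \sum_{m=0}^L \rho^m$, and $Q^L G(\ell)$ is an integer between $1$ and $B$. Two distinct values of $\log G$ thus differ by at least $1/B$, and $\log B$ is polynomially bounded.

	For each value $k$ that $\ell_1$ can take, approximate within $1/(3B)$ the optimum of the problem in which $\lmin_1 = \lmax_1 = k$. (If a single allocation is feasible, evaluate it by the quadrature formula.) A value of $k$ with the largest approximation is the first component of an optimal allocation. Fix it, and continue in the same way with $\ell_2, \ldots, \ell_N$. This requires at most $N(L+1)$ approximations.
\end{proof}

\section{Applications} \label{sec:applications}

\paragraph*{Optimal insensitive policy}

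Suppose that the cluster may hold at most $L$ jobs in total and at most $\lmax_i$ jobs at server~$i$. The insensitive policies considered in~\cite{BJP04} are the \emph{balanced} ones. Such a policy is described by a function $\Lambda: \N^N \to [0,\infty)$ that vanishes on forbidden states, with $\Lambda(0) = 1$ and
\begin{align*}
	c(n) := \Lambda(n) - \frac1\lambda \sum_{i=1}^N \Lambda(n + e_i) \ge 0, \quad n \in \N^N.
\end{align*}
When the vector of job counts is $n$, jobs are sent to server~$i$ at rate $\Lambda(n+e_i)/\Lambda(n)$, and they are rejected with probability $c(n)/\Lambda(n)$.

\begin{corollary}
	For rational rates, a balanced policy with minimum loss probability under these constraints can be computed within the time bound of Theorem~\ref{theo:algorithm}.
\end{corollary}

\begin{proof}
	We recall the decomposition argument of~\cite{BJP04}. The stationary distribution is proportional to $\Lambda(n) \mu^{-n}$, where $\mu^{-n} = \prod_i \mu_i^{-n_i}$. Iterating the definition of $c$ gives
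	$\Lambda(n) = \sum_{x \in \N^N} c(n+x)\, \lambda^{-|x|}\, |x|!/\prod_i x_i!$.
	The loss probability is therefore
	\begin{align*}
		\frac{\sum_\ell c(\ell) \mu^{-\ell}}{\sum_\ell c(\ell) \mu^{-\ell} G(\ell)}
		\ge \min_{\ell \le \lmax,\ |\ell| \le L} \frac1{G(\ell)}.
	\end{align*}
	Since $G$ is increasing, the minimum is reached with $|\ell| = L$. The policy of Section~\ref{sec:model} is balanced, with $c$ concentrated on $\ell$, and Theorem~\ref{theo:algorithm} finds the best~$\ell$.
\end{proof}

\paragraph*{Spare-parts kits}

Consider a series system of $N$ components with independent exponential lifetimes of rates $\mu_1, \ldots, \mu_N$. Component~$i$ has $\ell_i$ identical spares, which do not fail in storage and are installed instantly. The system stops when a component fails and has no spare left.

\begin{corollary}
	For rational failure rates, a kit of $L$ spares that maximizes the mean lifetime of the system can be computed within the time bound of Theorem~\ref{theo:algorithm}.
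\end{corollary}

\begin{proof}
	The system survives until time $s$ with probability $\prod_i e^{-\mu_i s} E_{\ell_i}(\mu_i s)$. By~\eqref{eq:integral}, its mean lifetime is $G(\ell)/\lambda$ with $\lambda = \sum_i \mu_i$.
\end{proof}

\section{Mean response time} \label{sec:response}

We now minimize $\Delta(\ell)$ over all $\ell \in \N^N$ with $|\ell| = L$.

\begin{theorem} \label{theo:response}
	\leavevmode
	\begin{enumerate}
		\item[(a)] There are speeds $\mu_1 > \mu_2 > \mu_3 > \mu_4$ and arrival rates $\lambda < \lambda'$ such that, with $L = 11$, the unique minimizer of the mean response time is $(4,4,3,0)$ at rate $\lambda$ and $(5,3,2,1)$ at rate $\lambda'$.
		\item[(b)] When $L$ and the rational rates are written in binary, finding a minimizer of the mean response time is NP-hard under polynomial-time Turing reductions.
	\end{enumerate}
\end{theorem}

Both parts follow from the next proposition, proved in Appendix~\ref{app:response}. It shows that a lightly loaded cluster of nearly identical servers can encode a subset-sum problem.

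\begin{proposition} \label{prop:subset}
	There is a positive integer $C_0$ with the following property. Let $k_1, \ldots, k_N$ be positive integers and $1 \le p < N$, with $L := p + \sum_i (k_i - 1) \ge 4$. Let
	\begin{align*}
		\varepsilon = L^{-C_0},
		\qquad
		\gamma = \frac{8}{L (L-1)^3 (L-2) (L-3)}.
	\end{align*}
	One can compute, in time polynomial in $N$ and $\log L$, positive rational speeds such that $\mu_i > \mu_j$ whenever $k_i > k_j$, and such that the following holds for each $\kappa^* \in \{0, \ldots, L\}$. At the arrival rate $\lambda = \varepsilon - \gamma L (L-1) \kappa^* \varepsilon^3$, every minimizer of $\Delta$ has the form $\ell_i = k_i - 1 + \xi_i$, where $\xi$ minimizes $|\sum_i \xi_i k_i - \kappa^*|$ among the vectors of $\{0,1\}^N$ with $p$ ones.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{theo:response}]
	For~(a), take $k = (5,4,3,1)$ and $p = 2$, so that $L = 11$. The only pair with sum $7$ is $4 + 3$, and the only pair with sum $6$ is $5 + 1$. The targets $\kappa^* = 7$ and $\kappa^* = 6$ thus give the two announced allocations, and the second corresponds to the larger arrival rate.

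	For~(b), consider an instance $(k_1, \ldots, k_N, \kappa^*)$ of the NP-complete subset-sum problem. Multiplying all numbers by four ensures that $L \ge 4$. Subsets of size $0$ or $N$ are checked directly. For each other size $p$, either $\kappa^* > L$ and no subset of size $p$ has sum $\kappa^*$, or a minimizer of $\Delta$ in the cluster of Proposition~\ref{prop:subset} reveals whether such a subset exists.
\end{proof}

\begin{remark}
	The clusters in part~(b) have exponentially many slots, while Theorem~\ref{theo:algorithm} allows time polynomial in $L$. These two results therefore do not separate the complexities of the two metrics under a common encoding of $L$.
\end{remark}

\section{Conclusion} \label{sec:ccl}

We showed that the loss-optimal buffer allocation under insensitive load balancing can be computed exactly, for any rational speeds and arrival rate, in time polynomial in the numbers of servers and slots and in the bit length of the rates. The queueing model enters the proof through an integral representation and one inequality for the Erlang formula. The remainder is a min--max formula for mixtures of products that satisfy the overtaking condition. We also showed that the allocation that minimizes the mean response time need not be monotonic in the arrival rate.

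Our algorithm relies on the ellipsoid method, and we make no claim about its speed in practice. It would be useful to find a combinatorial algorithm, and to decide whether the mean response time can be minimized in time polynomial in $N$ and $L$. Clusters with assignment constraints are another natural direction.

\appendix

\section*{Appendix}

\section{Proof of Proposition~\ref{prop:local}} \label{app:local}

Let $\ell^1$ give two slots to each fast server and none to the others. By~\eqref{eq:integral}, we have $G(\ell^j) = \lambda \int_0^\infty e^{n \varphi_j(s)}\,ds$ for $j \in \{0,1\}$, where
\begin{align*}
	\varphi_0(s) = \log\big((1+4s)(1+s)\big) - 2.9\,s,
	\qquad
	\varphi_1(s) = \log(1 + 4s + 8s^2) - 2.9\,s.
\end{align*}
These functions take the same value $v$ at $s = 1/4$, where their derivatives are $-0.1$ and $0.3$, respectively. The function $\varphi_0$ is strictly concave with $\varphi_0'(0) > 0$, so its maximizer $s_0$ lies in $(0, 1/4)$. We have $\varphi_0'' \le -4$ on $[0,1/4]$, and $\varphi_1'' \ge -(4E_1(4s)/E_2(4s))^2 \ge -16$ everywhere. Hence
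\begin{align*}
	\max \varphi_0 \le v + \frac{0.1^2}{8} < v + \frac{0.3^2}{32} \le \max \varphi_1.
\end{align*}
By Laplace's method, $\frac1n \log (G(\ell^1)/G(\ell^0))$ has a positive limit. This proves the second claim.

Now let $\ell$ be obtained from $\ell^0$ by moving $m \ge 1$ slots, that is, $\sum_i (\ell_i - 1)^+ = m$. Each removed slot has gain at least $1+s$, and each added slot has gain at most $g_2(4s)$. Therefore,
\begin{align*}
	\frac{G(\ell)}{G(\ell^0)} \le \E\big[r(S)^m\big],
	\qquad \text{where} \quad
	r(s) = \frac{1 + 4s + 8s^2}{1 + 5s + 4s^2}
\end{align*}
and $S$ has a density proportional to $e^{n\varphi_0}$. We have $r \le 2$ everywhere and $r < 1$ on $(0,1/4)$. Choose $\delta > 0$ and a neighborhood of $s_0$ on which $r \le 1 - \delta$. For some $c' > 0$ and all large $n$, the variable $S$ falls outside this neighborhood with probability at most $e^{-c'n}$. Thus $\E[r(S)^m] \le 1 - \delta + 2^m e^{-c'n}$, which is less than one if $m \le c'n$ and $n$ is large. \qed

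\section{Proof of Proposition~\ref{prop:overtaking}} \label{app:overtaking}

Differentiating~\eqref{eq:gain} gives
\begin{align} \label{eq:psi}
	s \frac{d}{ds} \log g_k(\mu s) = \psi_k\Big(\frac1{\mu s}\Big),
	\qquad \text{where} \quad
	\psi_k(z) = \frac{z R_k'(z)}{R_k(z) (R_k(z) - 1)}.
\end{align}

\begin{lemma} \label{lem:erlang}
	Let $1 \le k < m$ and $z, z' > 0$.
	\begin{enumerate}
		\item[(a)] The function $\psi_k$ is nonincreasing on $(0,\infty)$.
		\item[(b)] If $R_m(z') = R_k(z)$, then $\psi_m(z') \ge \psi_k(z)$.
	\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the lemma]
	(a) Fix $z$. For each $k \ge 0$, let $J_k$ take the value $j \in \{0,\ldots,k\}$ with probability proportional to $z^j k!/(k-j)!$, and let $I_k = \E[J_k]$. The likelihood ratio of $J_k$ to $J_{k-1}$ increases with $j$, so $I_k \ge I_{k-1}$. Given $J_k \ge j$, the variable $J_k - j$ is distributed as $J_{k-j}$. Hence $\E[J_k \mid J_k \ge 1] = 1 + I_{k-1}$, and
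	\begin{align*}
		\frac12 \E[J_k (J_k - 1)]
		= \sum_{j=1}^k \E[(J_k - j)^+]
		= \sum_{j=1}^k \Prob(J_k \ge j)\, I_{k-j}
		\le I_k I_{k-1}.
	\end{align*}
	Taking the logarithmic derivative of each of the three factors of $\psi_k$, we obtain
	\begin{align*}
		\frac{z \psi_k'(z)}{\psi_k(z)}
		= \frac{\E[J_k^2]}{I_k} - I_k - \E[J_k \mid J_k \ge 1]
		\le (1 + 2 I_{k-1}) - I_k - (1 + I_{k-1}) \le 0.
	\end{align*}

	(b) For $j \in \{0,\ldots,m\}$, let $d_j$ be the $j$-th term of $R_m(z')$ minus the $j$-th term of $R_k(z)$, the latter being zero if $j > k$. We have $d_0 = 0$, $\sum_j d_j = 0$, and $d_j > 0$ for $j > k$. For $j \le k$, let $\rho_j$ be the ratio of these two terms. The quotient
	\begin{align*}
		\frac{\rho_{j+1}}{\rho_j} = \frac{(m-j) z'}{(k-j) z}
	\end{align*}
	increases with $j$ on $\{0,\ldots,k-1\}$. Since $\rho_0 = 1$, the sequence $\rho_j$ remains above one once it exceeds one. So there is $j^*$ such that $d_j \le 0$ for $j < j^*$ and $d_j > 0$ for $j \ge j^*$. It follows that
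	\begin{align*}
		z' R_m'(z') - z R_k'(z) = \sum_j j\, d_j = \sum_j (j - j^*)\, d_j \ge 0.
	\end{align*}
	The denominators of $\psi_m(z')$ and $\psi_k(z)$ are equal, which proves the claim.
\end{proof}

Let $d(s) = \log g_m(\mu' s) - \log g_k(\mu s)$, and suppose that $d(s) > 0$. By~\eqref{eq:gain}, we have $R_m(1/(\mu' s)) < R_k(1/(\mu s))$. Hence there is $z' > 1/(\mu' s)$ such that $R_m(z') = R_k(1/(\mu s))$. Lemma~\ref{lem:erlang} gives
\begin{align*}
	\psi_m\Big(\frac1{\mu' s}\Big) \ge \psi_m(z') \ge \psi_k\Big(\frac1{\mu s}\Big),
\end{align*}
so that $d'(s) \ge 0$ by~\eqref{eq:psi}. The function $d$ is thus nondecreasing on each maximal interval where it is positive. Such an interval cannot have a finite right endpoint, because $d$ would vanish there. Therefore, $d^+$ is nondecreasing. \qed

\section{Proof of Lemma~\ref{lem:lattice}} \label{app:lattice}

(a) Monotonicity is clear. If $S \preceq A$ and $S' \preceq B$ attain the maxima at $A$ and $B$, then $S \wedge S' \preceq A \wedge B$ and $S \vee S' \preceq A \vee B$, and it suffices to apply the supermodular inequality to $S$ and $S'$. The second statement is symmetric.

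(b) Let $z = f(A \wedge B)$, $d = f(A) - z \ge 0$, and $d' = f(B) - z \ge 0$. In the first case,
\begin{align*}
	\sigma(f(A \vee B)) \ge \sigma(z + d + d') \ge \sigma(z + d) + \sigma(z + d') - \sigma(z).
\end{align*}
In the second case, both inequalities are reversed.

(c) The sandwich theorem~\cite{F82} states that, if $\hat f \le \hat q$ are real functions on the subsets of a finite set, with $\hat f$ supermodular and $\hat q$ submodular, then some function of the form $\hat y(Z) = \alpha_0 + \sum_{c \in Z} \alpha_c$ lies between them. (The case $\hat f(\emptyset) < \hat q(\emptyset)$ reduces to the normalized case, since raising $\hat f(\emptyset)$ preserves supermodularity.) For $Z \subseteq \cP$, define
\begin{align*}
	\hat f(Z) = \max\{f(A): X(A) \subseteq Z\},
	\qquad
	\hat q(Z) = \min\{q(A): X(A) \supseteq Z\}.
\end{align*}
The argument of part~(a) shows that these functions are nondecreasing, that $\hat f$ is supermodular, and that $\hat q$ is submodular. Since $f \le q$ are nondecreasing, we have $\hat f \le \hat q$, $\hat f \circ X = f$, and $\hat q \circ X = q$. Let $\hat y$ be given by the sandwich theorem, and let $Z^- = \{c \in \cP: \alpha_c < 0\}$. Then
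\begin{align*}
	\hat f(Z) \le \hat y(Z) \le \hat y(Z \setminus Z^-) \le \hat q(Z \setminus Z^-) \le \hat q(Z).
\end{align*}
The function $y(A) = \hat y(X(A) \setminus Z^-)$ belongs to $\cY$ and lies between $f$ and $q$. \qed

\section{Proof of Proposition~\ref{prop:subset}} \label{app:response}

Let $a_m = (L-m)!/L!$ for $0 \le m \le L$. We take $\mu_i = 1/\tau_i$, with
\begin{align*}
	\tau_i = 1 - \frac{2 k_i}{L-1} \varepsilon + r_i \varepsilon^2 + r_i' \varepsilon^3,
	\qquad
	\lambda = \varepsilon - \frac{\gamma \kappa^*}{a_2} \varepsilon^3.
\end{align*}
The numbers $r_i$ and $r_i'$ are determined in Step~3 by identifying coefficients of powers of $\varepsilon$. They depend on neither $\varepsilon$ nor $\kappa^*$, and they are bounded by a fixed power of~$L$. We write $O(\varepsilon^j)$ for a quantity bounded by $L^C \varepsilon^j$ for all allocations and all large enough $C_0$, where $C$ is an absolute constant independent of $C_0$. We write ``const'' for a quantity that does not depend on the allocation. Note that $k_i \le L$, and that at most $L$ servers have a slot.

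\paragraph*{Step 1 (low-traffic expansion)}

Substituting $x = \ell - n$ in~\eqref{eq:stationary} shows that the probability of having $m$ jobs in the cluster is proportional to $Z_m \lambda^m$, where
\begin{align*}
	Z_m = a_m\, [z^m] \prod_{i=1}^N R_{\ell_i}(\tau_i z)
\end{align*}
and $[z^m]$ extracts the coefficient of $z^m$. We have $Z_0 = 1$. Since $\prod_i n_i! \le |n|!$, Vandermonde's identity gives $0 \le Z_m \le (\max_i \tau_i)^m \le 2^m$. In particular, $\beta(\ell) \le (2\lambda)^L = O(\varepsilon^4)$. With $Z(\lambda) = \sum_{m=0}^L Z_m \lambda^m$, we obtain
\begin{align*}
	\Delta(\ell) = \frac{Z'(\lambda)}{Z(\lambda)(1 - \beta(\ell))}
	= \sum_{m=1}^4 m \lambda^{m-1} [z^m] \log Z(z) + O(\varepsilon^4).
\end{align*}

Write $\log R_k(z) = \sum_{j \ge 1} q_j(k) z^j$. Each $q_j$ is a fixed polynomial with $q_j(0) = 0$, and $q_1(k) = k$ and $q_2(k) = k^2/2 - k$. With $c_j = \sum_i q_j(\ell_i) \tau_i^j$, we have $Z_m = a_m [z^m] \exp(\sum_j c_j z^j)$. Therefore,
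\begin{align*}
	[z] \log Z &= a_1 c_1, \\
	[z^2] \log Z &= a_2 c_2 + \tfrac12 (a_2 - a_1^2) c_1^2, \\
	[z^3] \log Z &= a_3 c_3 + (a_3 - a_1 a_2) c_1 c_2 + \ast\, c_1^3, \\
	[z^4] \log Z &= a_4 c_4 + \tfrac12 (a_4 - a_2^2) c_2^2 + \ast\, c_1 c_3 + \ast\, c_1^2 c_2 + \ast\, c_1^4,
\end{align*}
where each $\ast$ is a fixed polynomial in $a_1, \ldots, a_4$. Now $c_1 = L + \eta$, where $\eta = \sum_i \ell_i (\tau_i - 1) = O(\varepsilon)$. Discarding the terms of order $\varepsilon^4$ leaves only three nonlinear terms:
\begin{align} \label{eq:expansion}
	\Delta(\ell) = {} & \mathrm{const} + b_1(\lambda) \eta + \sum_{j=2}^4 b_j(\lambda) c_j \nonumber \\
	& + (a_2 - a_1^2) \lambda \eta^2 + 3 (a_3 - a_1 a_2) \lambda^2 \eta c_2 + 2 (a_4 - a_2^2) \lambda^3 c_2^2 + O(\varepsilon^4).
\end{align}
Here $b_j$ is a polynomial of degree at most three, whose coefficients are fixed rational functions of $L$ and whose lowest-order term is $j a_j \lambda^{j-1}$.

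\paragraph*{Step 2 (first order)}

Using $a_1/(L-1) = a_2$ and $|\ell| = L$, we deduce from~\eqref{eq:expansion} that
\begin{align*}
	\Delta(\ell) = \mathrm{const} + a_2\, \varepsilon \sum_{i=1}^N (k_i - \ell_i)^2 + O(\varepsilon^2).
\end{align*}
The integers $k_i - \ell_i$ add up to $N - p$. The sum of their squares is thus at least $N - p$, with equality exactly when they all belong to $\{0,1\}$. Since $a_2 \ge L^{-2}$, it follows that, for $C_0$ large enough, every minimizer has the form $\ell_i = k_i - 1 + \xi_i$ with $\xi \in \{0,1\}^N$ and $|\xi| = p$. We now restrict attention to these allocations, and we let $\kappa = \sum_i \xi_i k_i$.

\paragraph*{Step 3 (second and third orders)}

Since $q_2(k) - q_2(k-1) = k - 3/2$, we have
\begin{align*}
	\eta = \Big(\mathrm{const} - \frac{2\kappa}{L-1}\Big) \varepsilon + O(\varepsilon^2),
	\qquad
	c_2 = \mathrm{const} + \kappa + O(\varepsilon),
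\end{align*}
where the constants depend only on $k_1, \ldots, k_N$ and $p$. Up to $O(\varepsilon^4)$, the second line of~\eqref{eq:expansion} is therefore $\varepsilon^3$ times a quadratic polynomial in $\kappa$, whose coefficients depend only on these integers. Its leading coefficient is
\begin{align*}
	\frac{4 (a_2 - a_1^2)}{(L-1)^2} - \frac{6 (a_3 - a_1 a_2)}{L-1} + 2 (a_4 - a_2^2)
	= \frac{1}{L^2 (L-1)^2} \left[ \frac{4}{L-1} - \frac{12}{L-2} + \frac{8L - 12}{(L-2)(L-3)} \right]
	= \gamma.
\end{align*}

The first line of~\eqref{eq:expansion} is an affine function of $\xi$, in which the coefficient of $\xi_i$ is
\begin{align*}
	b_1(\lambda) (\tau_i - 1) + \sum_{j=2}^4 b_j(\lambda) \big(q_j(k_i) - q_j(k_i - 1)\big) \tau_i^j.
\end{align*}
Expand this coefficient in powers of $\varepsilon$. The first-order term is $-3 a_2 \varepsilon$ for every $i$, and so it contributes a constant. Up to order three, $\kappa^*$ appears only through the lowest-order term of $b_2$, where it contributes $-2\gamma \kappa^* (k_i - 3/2) \varepsilon^3$. Altogether,
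\begin{align*}
	\Delta(\ell) = \mathrm{const}
	+ \varepsilon^2 \sum_{i=1}^N \xi_i (a_1 r_i + v_i)
	+ \varepsilon^3 \sum_{i=1}^N \xi_i (a_1 r_i' + v_i')
	+ \gamma \varepsilon^3 (\kappa^2 - 2 \kappa^* \kappa) + O(\varepsilon^4),
\end{align*}
where $v_i$ depends only on $k_1, \ldots, k_N$ and $p$, and $v_i'$ depends only on these integers and on $r_i$. Choose $r_i = -v_i/a_1$, and then $r_i' = -v_i'/a_1$. These rational numbers come from polynomial expansions of fixed degree. They are therefore bounded by a fixed power of $L$ and computable in time polynomial in $N$ and $\log L$. With this choice,
\begin{align*}
	\Delta(\ell) = \mathrm{const} + \gamma \varepsilon^3 (\kappa - \kappa^*)^2 + O(\varepsilon^4).
\end{align*}
Since $\gamma \ge L^{-6}$ and $(\kappa - \kappa^*)^2$ is an integer, every minimizer of $\Delta$ minimizes $|\kappa - \kappa^*|$ when $C_0$ is large enough. For such $C_0$, we also have $\lambda > 0$, $\tau_i > 0$, and $\tau_i < \tau_j$ whenever $k_i > k_j$. \qed

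\end{document}
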